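# Robust Logistic Regression and Classification at the Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression with a unit parameter in $\mathbb R^p$ and Gaussian covariates, when an adversary inspects $n$ authentic samples and adds $\lambda n$ arbitrary outliers. We identify an explicit function $r(\lambda)$ such that no estimator can guarantee an error below $r(\lambda)$, while a polynomial-time algorithm, RoDS, has error $r(\lambda)+O(\sqrt{p/n})$. No constant factor is lost in front of $r(\lambda)$, and the result covers every $\lambda$, so it also determines the breakdown point. For moderate signal strength there is no condition on $n$; for arbitrary signal strength, polynomially many samples suffice. The same results hold for binary classification.

## 1 Introduction

Logistic regression (LR) models the probability of a positive label as a sigmoid of $\langle\beta^*,x\rangle$. Its maximum likelihood estimate can be ruined by one corrupted sample. Feng, Xu, Mannor and Yan [1] asked how well a unit vector $\beta^*$ can be recovered from $n$ authentic samples and $\lambda n$ outliers. Their main theorem bounds the error of a trimmed correlation estimator, RoLR. With standard covariates and no additive noise, the stated bound tends to $3.54\lambda$ as $p/n\to0$. This improves on the trivial estimate $\hat\beta=0$ only when $\lambda<0.283$.

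Later algorithms also have errors that are nearly linear in $\lambda$, but with unspecified constants and for sufficiently small $\lambda$. These results do not say how much error a given number of outliers forces, or when estimation becomes impossible. Nor do they say whether an efficient algorithm can reach these limits.

We answer all three questions. Two parameters can be made indistinguishable when their sample distributions are within total variation distance $\lambda$. Let $r(\lambda)$ be half the largest distance between such parameters. We show that this lower bound is attained in polynomial time, up to sampling error. In the setting above, $r(\lambda)<3.07\lambda$, and nontrivial estimation is possible exactly when $\lambda<\mathbb E\tanh(|g|/2)\approx0.35$, where $g\sim\mathcal N(0,1)$.

Our algorithm, Robust Direction Search (RoDS), repeatedly projects the data orthogonally to its current estimate. It then looks for any vector that is positively correlated with the remaining part of $\beta^*$. We show how to find one whenever that part is slightly longer than $r(\lambda)$. All proofs are in the supplementary material.

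## 2 Related Works

Classical robust LR uses bounded-influence scores or bounded losses [2, 3]. Exact minimax bias goes back to Huber's analysis of the univariate median [4].

In high dimension, Feng et al. [1] robustified the correlation estimator of Plan and Vershynin [5]. Robust gradient methods [6, 7] give errors that scale as a fractional power of $\lambda$, as does recent work on general single-index models [8]. Awasthi et al. [9] obtain $O(\lambda\log(1/\lambda))$ for LR by trimmed likelihood. For noiseless halfspaces, error $O(\lambda)$ is known [10, 11]. Several of these works allow more general designs, or adversaries that also delete samples. None determines the minimax parameter error beyond constant factors. Blanc [12] and Klivans et al. [13] obtain optimal constants for a different task, the prediction of Boolean concepts by randomized hypotheses.

The closest result in spirit is due to Diakonikolas et al. [14]. They estimate a Gaussian mean efficiently under the same additive adversary as ours. Their error approaches $\sqrt2$ times the optimum as $\lambda\to0$, where the factor comes from Jung's theorem.

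We use several known ideas. Our score is a bounded-influence weighting of the kind studied in [2]. Online learning over density matrices was applied to robust estimation in [15]. For strong signals we use polynomial filtering [11] and dimension reduction through an influence matrix [16]. The main new ingredients are the lossless reduction to direction finding (Lemma 2), two sharp Gaussian inequalities (Lemmas 3 and 4), and the rigidity and refinement arguments behind Theorem 3.

## 3 Robust Logistic Regression

### 3.1 Problem Setup

Let $p\ge2$ and $\beta^*\in S^{p-1}$. The $n$ authentic samples are i.i.d., with

$$x_i\sim\mathcal N(0,\sigma_x^2I_p),\qquad \mathbb P\{y_i=+1\mid x_i,e_i\}=\frac1{1+\exp(-\langle\beta^*,x_i\rangle-e_i)},\tag{1}$$

where $y_i\in\{\pm1\}$ and $e_i\sim\mathcal N(0,\sigma_e^2)$ is independent noise. Although [1] defines a sub-Gaussian design, its proofs and simulations use this Gaussian one. An adversary sees the samples, adds at most $\lambda n$ arbitrary pairs, and reorders the data. The learner knows $n,\lambda,\sigma_x,\sigma_e$.

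Throughout, $c=\sqrt{2/\pi}$, and $g,g',g_j$ are independent standard Gaussian scalars or vectors. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\Pi_E$ the projection onto a subspace $E$, and $\nu f$ the integral of $f$ against a measure $\nu$.

We work with $z_i=y_ix_i/\sigma_x$. Let $P$ be the law of an authentic $z_i$ and $P_n$ the authentic empirical measure. Giving every observed point mass $1/n$ yields

$$M=P_n+Q,\qquad Q\ge0,\qquad Q(\mathbb R^p)\le\lambda .$$

Define

$$\theta(t)=\mathbb E[y\mid\langle\beta^*,x\rangle=\sigma_xt],\qquad \theta_s(t)=\mathbb E\,\theta\big(st+\sqrt{1-s^2}\,g\big),$$

$$\Lambda(s)=\mathbb E\,\theta_s(|g|),\qquad \eta=\mathbb E\,g\theta(g),\qquad \kappa^2=\frac{\sigma_x^2}{\sigma_x^2+\sigma_e^2+2}.$$

We also fix $b=1.49$ and $\tau=10^{-4}$.

**Lemma 1.**

*(a) If $\Pi_E\beta^*=sv$ with $v\in E$ a unit vector, then $\Pi_Ez$ has density $1+\theta_s(\langle v,\cdot\rangle)$ relative to the standard Gaussian on $E$. In particular, $P\operatorname{sign}\langle u,z\rangle=\Lambda(\langle u,\beta^*\rangle)$ for unit $u$.*

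*(b) On $[0,1]$, $\Lambda$ is continuous, convex and strictly increasing, with $\Lambda(0)=0$, $\Lambda'(0)=c\eta$ and $\Lambda(s)\le s$.*

*(c) If $0<s\le1$ and $\kappa s\le\sqrt{2/3}$, then $c\,\theta_s'(0)\le b\Lambda(s)$.*

The minimax error will be

$$r(\lambda)=\Lambda^{-1}\big(\min\{\lambda,\lambda^*\}\big),\qquad \lambda^*=\Lambda(1)=\mathbb E|\theta(g)|.$$

By (b), $r$ is Lipschitz with constant $1/(c\eta)$.

### 3.2 RoDS Algorithm

**Definition 1.** *A $(\rho,\mu)$-direction finder takes a subspace $E$ and returns $w\in E$ with $\|w\|\le1$, such that $\langle w,\beta^*\rangle\ge\mu$ whenever $\|\Pi_E\beta^*\|\ge\rho$.*

> **Algorithm 1 (RoDS).** Input: a $(\rho,\mu)$-direction finder.
> 1. If $\rho+\mu\ge1$, output $0$.
> 2. Call the finder on $\mathbb R^p$ and normalize its output to obtain $u$.
> 3. Repeat $\lceil4/\mu^2\rceil$ times: obtain $w$ from the finder on $u^\perp$, and replace $u$ by the normalization of $u+\mu w/2$.
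> 4. Output $\hat\beta=\sqrt{1-(\rho+\mu)^2}\,u$.

We now construct a finder. For a failure probability $\delta\in(0,1)$ and a large absolute constant $C_0$, put

$$\xi=C_0\sqrt{\frac{p+\log(2/\delta)}n},\qquad \lambda'=\lambda+\frac{5\xi}\tau,\qquad R=\sqrt p+\sqrt{2\log(2n/\delta)} .$$

A *density matrix* on $E$ is a matrix $A\succeq0$ with trace one. Denote its eigenvalues by $a_1\ge a_2\ge\cdots$. For $z\in E$, set

$$\psi_A(z)=\frac z{\sqrt{z^\top Az+\sigma_A^2}},\qquad \sigma_A^2=\tau(1-a_1)+\xi^2,\qquad K_A=(A+\sigma_A^2I)^{-1}.$$

Let $D_A$ be diagonal in the eigenbasis of $A$, with entries

$$d_j=\frac1c\,\mathbb E\frac{g_j^2}{\sqrt{a_jg_j^2+b\big(\sum_{i\ne j}a_ig_i^2+\sigma_A^2\big)}} .$$

With the data projected onto $E$, define

$$B_A=M(\psi_A\psi_A^\top)-\mathbb E\,\psi_A(g)\psi_A(g)^\top,\qquad G_A=\lambda'D_A-\tfrac12(\lambda I+B_A)-3\xi K_A .$$

Even functions have the same mean under $P$ as under the Gaussian. Hence $B_A$ reveals the second moment of the outliers' scores. Moreover, $\psi_A^\top A\psi_A\le1$, so these scores are bounded on average over the directions weighted by $A$. Online learning turns this average control into control in every direction.

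> **Algorithm 2 (direction finder).** Input: a subspace $E$.
> 1. Discard samples with $\|z_i\|>R$ and project the rest onto $E$.
> 2. Set $\Gamma=7\sqrt pR^2/\xi^2$ and $T=\lceil9\Gamma^2/\xi^2\rceil$. Choose any density matrix $A_1$.
> 3. For $k<T$, let $A_{k+1}$ be the Frobenius projection of $A_k-G_{A_k}/(\Gamma\sqrt T)$ onto the density matrices.
> 4. Return $w=\frac{\xi}{2RT}\sum_{k\le T}M\psi_{A_k}$.

We count real arithmetic operations. The Gaussian expectations reduce to one-dimensional integrals by (S.2) below, and the proofs tolerate inverse-polynomial numerical errors.

### 3.3 Performance Guarantee for RoDS

The first lemma shows that finding directions is enough.

**Lemma 2.** *Given a $(\rho,\mu)$-direction finder, Algorithm 1 satisfies $\|\hat\beta-\beta^*\|\le\rho+\mu$.*

The next two show that, on average over $A$, the score $\psi_A$ captures as much signal as the sign of the true projection does.

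**Lemma 3.** *Let $0<s_0\le s\le1$ with $\kappa s_0\le\sqrt{2/3}$. For every density matrix $A$ and unit vector $v$,*

$$\mathbb E\big[\theta_s(\langle v,g\rangle)\langle v,\psi_A(g)\rangle\big]\ge\frac s{s_0}\Lambda(s_0)\,v^\top D_Av .$$

**Lemma 4.** *Every density matrix satisfies $\operatorname{tr}(AD_A)\ge1-2\xi$.*

Together with a uniform concentration bound, these lemmas give the main result.

**Theorem 1 (Recovering the LR parameter).** *Suppose $\kappa\,r(\lambda)\le\sqrt{2/3}$. This holds for every $\lambda\ge0$ when $\sigma_x^2\le4+2\sigma_e^2$. Run RoDS with Algorithm 2, $\rho=r(\lambda)+5\xi/(\tau c\eta)$ and $\mu=\xi^3/(4R)$. It takes time polynomial in $n$ and $p$. With probability at least $1-\delta$, for all choices of the outliers,*

$$\|\hat\beta-\beta^*\|\le r(\lambda)+\frac C\eta\sqrt{\frac{p+\log(2/\delta)}n},\tag{2}$$

*where $C$ is an absolute constant.*

The leading term cannot be reduced at any sample size.

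**Theorem 2 (Lower bound).** *Let $\lambda n$ be an integer. For every $\sigma_x,\sigma_e$ and every estimator, there are a parameter $\beta^*$ and an adversary such that $\|\hat\beta-\beta^*\|\ge r(\lambda)$ with probability at least $1/4$.*

**Remark 1.** Take $\sigma_x=1$ and $\sigma_e=0$, as in Remark 1 of [1]. Then

$$\eta=\tfrac12\mathbb E\operatorname{sech}^2(g/2)\ge\tfrac12\mathbb Ee^{-g^2/4}=1/\sqrt6,$$

so $r(\lambda)\le\sqrt{3\pi}\,\lambda\le3.07\lambda$. As $p/n\to0$, an error below the trivial value $1$ is achievable exactly when $\lambda<\lambda^*=\mathbb E\tanh(|g|/2)$. The threshold $0.56$ quoted in [1] comes from comparing the error with $2$ rather than $1$. The order $\sqrt{p/n}$ is unavoidable here even without outliers [17].

We compare with the bound $3.54\lambda$ as stated in [1]. Its proof applies an estimate for $\|\hat\beta-\beta^*\|^2$ (their Lemma 4) to $\|\hat\beta-\beta^*\|$. Our arguments do not rely on it.

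### 3.4 Performance Guarantee for Arbitrary Signal Strength

A second direction finder removes the condition on $\kappa$, at the price of a polynomial lower bound on $n$.

**Theorem 3.** *For every $\sigma_x>0$, $\sigma_e\ge0$ and $\lambda\ge0$, there is $K=K(\sigma_x,\sigma_e,\lambda)$ with the following property. If $n\ge p^K/\delta$, then RoDS with a suitable finder runs in time polynomial in $n$ and satisfies (2) with probability at least $1-\delta$. The constant $C$ in (2) is still absolute.*

## 4 Empirical and Population Risk Bounds of RoDS

Let $\mathcal R(\beta)=\mathbb P\{y\ne\operatorname{sign}\langle\beta,x\rangle\}$, and let $\mathcal R_{\rm emp}$ be its empirical version on the authentic samples.

**Corollary 1.** *In Theorem 1 or 3, suppose the right side $\bar r$ of (2) is less than $1$. With probability at least $1-\delta$,*

$$\mathcal R(\hat\beta)\le\tfrac12\Big(1-\Lambda\big(\sqrt{1-\bar r^2}\big)\Big),\qquad \mathcal R_{\rm emp}(\hat\beta)\le\mathcal R(\hat\beta)+\xi .$$

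*In the setting of Theorem 2, every learner that outputs a nonzero $\hat\beta$ has, on some instance and with probability at least $1/4$, risk at least $\frac12\big(1-\Lambda(\sqrt{1-r(\lambda)^2})\big)$.*

## 5 Robust Binary Classification

### 5.1 Problem Setup

Now let the authentic labels be $y_i=\operatorname{sign}(\langle\beta^*,x_i\rangle+e_i)$. Keep all the definitions above, except that $\kappa^2=\sigma_x^2/(\sigma_x^2+\sigma_e^2)$.

### 5.2 Performance Guarantee for Robust Classification

**Theorem 4.** *Theorems 1–3 and Corollary 1 hold in this model, with*

$$\eta=c\kappa,\qquad\lambda^*=\tfrac2\pi\arcsin\kappa,\qquad r(\lambda)=\kappa^{-1}\sin(\pi\lambda/2)\quad(\lambda\le\lambda^*).$$

*The condition $\kappa r(\lambda)\le\sqrt{2/3}$ of Theorem 1 now holds whenever $\lambda\le0.6$ or $\sigma_x^2\le2\sigma_e^2$.*

Without noise, the minimax error is therefore $\sin(\pi\lambda/2)$ for every $\lambda<1$, that is, for any minority of outliers. Theorem 2 of [1] states the limit $2\lambda$ at all noise levels. Our lower bound shows that this cannot hold for small $\lambda$ when $\kappa<\pi/4$.

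## 6 Conclusions

We determined the minimax error and breakdown point of Gaussian LR and classification under added outliers, and attained both in polynomial time. The results assume a known design covariance and signal strength, and they do not cover deletion of authentic samples. We have not optimized the constants or the running time. The exponent in Theorem 3 comes from a compactness argument and is not explicit.

# Supplementary Material

The proofs treat both models together, and so also prove Theorem 4.

## A Proof of Lemma 1

We have $\theta(t)=\mathbb E\operatorname{sign}(\sigma_xt+e+L)$, where $L$ is standard logistic for LR and $L=0$ for classification. The logistic law is a Gaussian scale mixture [18]. Hence there is an independent variable $V\ge0$ such that

$$\theta_s(t)=\mathbb E\operatorname{sign}\big(st+\sqrt{1-s^2+V}\,g\big).\tag{S.1}$$

For classification, $V=\sigma_e^2/\sigma_x^2$. By (S.1), $\theta_s(t)$ is nondecreasing in $s\in[0,1]$ for $t>0$. For $0<s<1$, it is strictly increasing in $t$, with Lipschitz constant at most $(1-s^2)^{-1/2}$.

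**(a)** Since $\theta$ is odd, each label contributes $\frac12(1+\theta(\langle\beta^*,z\rangle))$ to the relative density of $z$. Now integrate out $E^\perp$. The last claim is the case $E=\mathbb Ru$.

**(b)** The formula for the correlation of Gaussian signs gives

$$\Lambda(s)=\tfrac2\pi\,\mathbb E\arcsin\big(s/\sqrt{1+V}\big).$$

Also $\eta=c\,\mathbb E(1+V)^{-1/2}$. This proves (b) and the formulas in Theorem 4.

**(c)** Put $k=\kappa s/\sqrt{1-\kappa^2s^2}\le\sqrt2$. We claim that $\theta_s'(t)\ge\theta_s'(0)e^{-k^2t^2/2}$. For classification this is an equality.

For LR, $\theta_s'(t)$ is proportional to $f(\sigma_xst)$, where $f$ is the density of $L+\sqrt w\,g$ and $w=\sigma_x^2(1-s^2)+\sigma_e^2$. The logistic log-density has second derivative at least $-1/2$. So the logistic density equals $e^{-x^2/4}h(x)$ with $h$ even and convex. Completing the square gives

$$f(x)\propto e^{-x^2/(2(2+w))}\;\mathbb E\,h\Big(\tfrac{2x}{2+w}+\sqrt{\tfrac{2w}{2+w}}\,g\Big).$$

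The expectation is even and convex in $x$, so it is smallest at zero. Since $k^2=\sigma_x^2s^2/(2+w)$, the claim follows.

Integrating the claim,

$$\Lambda(s)\ge\theta_s'(0)\,\mathbb E\int_0^{|g|}e^{-k^2t^2/2}dt=\frac{\theta_s'(0)}{ck}\,\mathbb P\{|g'|\le k|g|\}=c\,\theta_s'(0)\frac{\arctan k}k .$$

Finally, $k/\arctan k\le\sqrt2/\arctan\sqrt2<1.49$. ∎

## B Proof of Lemma 2

Assume $\rho+\mu<1$, since otherwise the claim is trivial. Let $h=\mu/2$, and let $\alpha$ be the angle between $u$ and $\beta^*$. Initially $\alpha<\pi/2$.

Whenever $\arcsin\rho\le\alpha<\pi/2$, the finder's guarantee applies to $u^\perp$. The next angle $\alpha'$ then satisfies

$$\cos\alpha'\ge\frac{\cos\alpha+h\mu}{\sqrt{1+h^2}}\ge\cos\alpha+h\mu-h^2=\cos\alpha+\frac{\mu^2}4 .$$

Thus the angle falls below $\arcsin\rho$ within $\lceil4/\mu^2\rceil$ steps. Each step turns $u$ by at most $h$. From then on, therefore,

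$$\alpha\le\arcsin\rho+h\le\arcsin(\rho+\mu)<\pi/2.$$

With $m=\sqrt{1-(\rho+\mu)^2}\le\cos\alpha$, we get $\|\hat\beta-\beta^*\|^2=m^2+1-2m\cos\alpha\le1-m^2$. ∎

## C Proof of Lemma 3

Denote the left side by $I(s,v)$, and work in an eigenbasis $(\mathbf e_j)$ of $A$. We use

$$y^{-1/2}=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2}e^{-ty/2}\,dt .\tag{S.2}$$

With $S_t=(I+tA)^{-1}$, this gives

$$I(s,v)=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2}e^{-t\sigma_A^2/2}\sqrt{\det S_t}\;k_s(v^\top S_tv)\,dt,$$

where, by (S.1),

$$k_s(x)=\mathbb E\big[\sqrt x\,g\,\theta_s(\sqrt x\,g)\big]=c\,s\,\mathbb E\frac x{\sqrt{s^2x+1-s^2+V}} .$$

For $x\in(0,1]$, the function $k_s(x)$ is concave in $x$, and $k_s(x)/s$ is nondecreasing in $s$. Hence

$$I(s,v)\ge\frac s{s_0}\sum_jv_j^2\,I(s_0,\mathbf e_j).$$

It remains to show $I(s_0,\mathbf e_j)\ge\Lambda(s_0)d_j$. Since $\mathbb E\operatorname{sign}(kt+g)=ct\int_0^ke^{-x^2t^2/2}dx$, (S.1) yields

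$$\theta_{s_0}(t)=t\int e^{-(w-1)t^2/2}\,\nu(dw)$$

for a measure $\nu$ on $[1,\infty)$ of mass $\theta_{s_0}'(0)$. Averaging at $t=|g|$ gives $\Lambda(s_0)=c\int w^{-1}\nu(dw)$. So $\bar\nu(dw)=c\,w^{-1}\nu(dw)/\Lambda(s_0)$ is a probability measure. Its mean is at most $b$ by Lemma 1(c).

Put $Y=\sum_{i\ne j}a_ig_i^2+\sigma_A^2$. Rescaling $g_j$ by $\sqrt w$ gives

$$I(s_0,\mathbf e_j)=\int\mathbb E\frac{g_j^2e^{-(w-1)g_j^2/2}}{\sqrt{a_jg_j^2+Y}}\,\nu(dw)=\frac{\Lambda(s_0)}c\int\mathbb E\frac{g_j^2}{\sqrt{a_jg_j^2+wY}}\,\bar\nu(dw).$$

The last integrand is convex and decreasing in $w$. Jensen's inequality finishes the proof. ∎

## D Proof of Lemma 4

Put $\epsilon=1-a_1$. Let $S$ be the value of $\sum_ja_jd_j$ when $\sigma_A^2$ is replaced by $\tau\epsilon$. Apply the inequality $y^{-1/2}-(y+b\xi^2)^{-1/2}\le\sqrt b\,\xi/y$ to each $d_j$, noting that $y\ge\sum_ia_ig_i^2$ there. This gives

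$$\operatorname{tr}(AD_A)\ge S-\sqrt b\,\xi/c\ge S-2\xi.$$

We prove that $S\ge1$.

**Step 1: an integral bound.** For $t>0$, write

$$x_j=ta_j,\quad q_j=\frac{x_j}{1+x_j},\quad q=\sum_jq_j,\quad Z=\prod_j(1+x_j),\quad\Delta=\sum_j\frac{q_j}q(q-q_j).$$

By (S.2),

$$S=\frac12\int_0^\infty t^{-3/2}e^{-b\tau\epsilon t/2}\sum_j\frac{x_j}{(1+x_j)^{3/2}}\prod_{i\ne j}(1+bx_i)^{-1/2}\,dt .$$

We have $1+bx_i\le(1+x_i)e^{(b-1)q_i}$. Using this and Jensen's inequality, the sum over $j$ is at least

$$Z^{-1/2}\sum_jq_je^{-(b-1)(q-q_j)/2}\ge Z^{-1/2}q\,e^{-(b-1)\Delta/2}.\tag{S.3}$$

**Step 2: a product inequality.** Let $T_j=\sum_{i>j}q_i$. Telescoping gives $Z-1=\sum_jx_j\prod_{i>j}(1+x_i)$. Since $1+x_i\ge e^{q_i}$ and $\sum_jx_j=t$,

$$\log\frac{Z-1}t\ge\sum_j\frac{x_j}tT_j\ge\sum_j\frac{q_j}qT_j=\frac\Delta2 .\tag{S.4}$$

The first inequality is Jensen's. The second is Chebyshev's association inequality under the weights $q_j/q$, because $x_j/q_j=1+x_j$ and $T_j$ are both nonincreasing in $j$.

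**Step 3: comparison with a probability density.** The function $F(t)=\sqrt{1-1/Z}$ is the distribution function of a positive random variable $X$, with density $q/\big(2t\sqrt{Z(Z-1)}\big)$. By (S.3) and (S.4),

$$S\ge\mathbb E\exp\Big(\tfrac12\big[(\tfrac32-b)\Delta(X)-b\tau\epsilon X\big]\Big).\tag{S.5}$$

If $\epsilon=0$, we are done. Otherwise, we use the following elementary bounds:

$$\Delta(t)\ge\sum_{i\ge2}q_i\ge\frac{\epsilon t}{1+\epsilon t},\qquad\frac1{2Z}\le\mathbb P\{X>t\}\le\frac1Z,\qquad\frac{\epsilon t^2}2\le Z\le e^t .$$

The lower bound on $Z$ follows from $\sum_{i<j}a_ia_j\ge\epsilon/2$. Let $J=\int_0^{1/\epsilon}dt/Z$, so that $J\ge\int_0^1e^{-t}dt\ge1/2$. Then

$$\mathbb EX\le J+2\le5J,\qquad\mathbb E\Delta(X)\ge\int_0^\infty\frac{\epsilon\,\mathbb P\{X>t\}}{(1+\epsilon t)^2}dt\ge\frac{\epsilon J}8 .$$

Since $(\frac32-b)/8>5b\tau$, the exponent in (S.5) has nonnegative mean. Jensen's inequality gives $S\ge1$. ∎

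## E Technical Lemmas for Proving Theorem 1

Let $\mathcal H$ consist of the $\pm1$-valued indicators of open or closed affine halfspaces, including the constants. Write $\tilde z=(1,z)$.

**Lemma S.1.** *If $\xi\le1$, then with probability at least $1-\delta/2$,*

$$\sup_{h,h'\in\mathcal H}\big\|(P_n-P)(hh'\tilde z\tilde z^\top)\big\|\le\xi .\tag{S.6}$$

*Proof.* Put $\xi_0=\xi/C_0$. Fix a unit vector $u$ and let $f=\langle u,\tilde z\rangle^2$. The relative density of $P$ is at most $2$, so the subexponential norm of $f$ is bounded by an absolute constant. Split $f=f_1+f_2$, where $f_1=f\,\mathbf 1\{f\le1/\xi_0\}$.

The products $hh'$ form a class of VC dimension $O(p)$. The maximal inequality for VC classes [19, Theorems 2.6.7 and 2.14.1] gives

$$\mathbb EW\le C\|f_1\|_{L^2(P)}\sqrt{p/n},\qquad W=\sup_{h,h'}|(P_n-P)(f_1hh')| .$$

By Talagrand's inequality [20], with probability at least $1-e^{-t}$,

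$$W\le2\mathbb EW+C\|f_1\|_{L^2(P)}\sqrt{t/n}+C\|f_1\|_\infty t/n .$$

The contribution of $f_2$ is at most $P_nf_2+Pf_2$. We have $Pf_2\le\xi_0Pf^2$. Bernstein's inequality gives $(P_n-P)f_2\le C(\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$.

For $t$ a sufficiently large constant multiple of $p+\log(2/\delta)$, all these terms are $O(\xi_0)$. A union bound over a $1/4$-net of at most $9^{p+1}$ vectors $u$ completes the proof. ∎

**Lemma S.2.** *Under (S.6), for every subspace $E$, density matrix $A$ on $E$, unit vector $v\in E$ and $k\in\{1,2\}$,*

$$\big|(P_n-P)\langle v,\psi_A\rangle^k\big|\le2\xi\,v^\top K_Av .$$

*Proof.* Let $x=K_Av$, so that $v=Ax+\sigma_A^2x$. Take $U\sim\mathcal N(0,A)$ and an independent $Y\ge0$ with $\mathbb P\{Y>t\}=e^{-t^2/2}$. Gaussian integration gives

$$\langle v,\psi_A(z)\rangle=\frac1c\,\mathbb E\big[\langle x,U\rangle\operatorname{sign}(\langle U,z\rangle+\sigma_Ag)\big]+\sigma_A\langle x,z\rangle\,\mathbb P\{|\langle U,z\rangle|\le\sigma_AY\}.$$

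A slab indicator is half the difference of two members of $\mathcal H$. Thus $\langle v,\psi_A\rangle$ is a mixture of functions $h(z)\langle u,\tilde z\rangle$ with $h\in\mathcal H$ and $\|u\|=1$. Its total weight is at most

$$\sqrt{x^\top Ax}+\sigma_A\|x\|\le\omega:=\sqrt{2v^\top K_Av}.$$

By (S.6), the deviation is at most $\xi\omega^k$. Finally, $K_A\succeq I/2$, so $\omega\ge1$. ∎

## F Proof of Theorem 1

We may assume $\xi\le1$, since otherwise the output is $0$ and (2) is trivial. Then $\rho+\mu\le r(\lambda)+O(\xi/\eta)$, so we may also assume $\rho+\mu<1$. By Lemma 1(b), $\Lambda(r(\lambda))=\lambda$ and $\xi\le\lambda'\le\rho<1$.

With probability at least $1-\delta$, (S.6) holds and no authentic sample is discarded. On this event we show that Algorithm 2 is a $(\rho,\mu)$-direction finder. Lemma 2 then gives (2).

Since $\|\psi_A\|\le R/\xi$ on the data and $M$ has mass at most $2$, the output has norm at most $1$. Also

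$$\|D_A\|\le2/\xi,\qquad\|B_A\|\le2R^2/\xi^2,\qquad\|K_A\|\le1/\xi^2,$$

so $\|G_A\|_F\le\Gamma$. All iteration counts are polynomial in $n$ and $p$.

**The average of $G_A$ over $A$ is positive.** We have

$$\operatorname{tr}(AK_A)\le1+(1-a_1)/\sigma_A^2\le1+1/\tau.$$

Since $\psi_A\psi_A^\top$ is even, Lemma 1(a) gives $B_A=(Q+P_n-P)(\psi_A\psi_A^\top)$. Using $\psi_A^\top A\psi_A\le1$ and Lemma S.2,

$$\operatorname{tr}(AB_A)\le\lambda+2\xi\operatorname{tr}(AK_A).$$

Lemma 4 now yields

$$\operatorname{tr}(AG_A)\ge\lambda'-2\xi-\lambda-4\xi(1+1/\tau)\ge\xi .\tag{S.7}$$

**The matrix $G_A$ bounds the correlation from below.** Suppose $\Pi_E\beta^*=sv$ with $\|v\|=1$ and $s\ge\rho$. Apply Lemma 3 with $s_0=r(\lambda)$, letting $s_0\downarrow0$ if $\lambda=0$. Since $\Lambda(s_0)/s_0\ge c\eta$, we obtain $P\langle v,\psi_A\rangle\ge\lambda'v^\top D_Av$.

For the outliers, the inequality $t\ge-(1+t^2)/2$ and Lemma S.2 give

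$$Q\langle v,\psi_A\rangle\ge-\tfrac12\big(\lambda+v^\top B_Av+2\xi\,v^\top K_Av\big).$$

Adding these bounds and applying Lemma S.2 once more,

$$\langle v,M\psi_A\rangle\ge v^\top G_Av .\tag{S.8}$$

**Online learning.** Projected gradient descent with step $h$, on a convex set of diameter $D$ and with gradients bounded by $\Gamma$, has regret at most $D^2/(2h)+hT\Gamma^2/2$ [21]. Here $D\le\sqrt2$. Comparing with the density matrix $vv^\top$ and using (S.7),

$$\frac1T\sum_kv^\top G_{A_k}v\ge\frac1T\sum_k\operatorname{tr}(A_kG_{A_k})-\frac{3\Gamma}{2\sqrt T}\ge\frac\xi2 .$$

By (S.8), $\langle w,\beta^*\rangle\ge s\xi^2/(4R)\ge\mu$. ∎

## G Proof of Theorem 2

This is the classical two-point argument [4, 22]. Put $r=r(\lambda)$ and $\beta_\pm=\pm r\mathbf e_1+\sqrt{1-r^2}\,\mathbf e_2$. Use the same covariates under both parameters, and couple the labels maximally.

The difference $\theta(\langle\beta_+,g\rangle)-\theta(\langle\beta_-,g\rangle)$ is zero or has the sign of $g_1$. Each pair of labels therefore differs with probability

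$$\tfrac12\,\mathbb E\big[\operatorname{sign}(g_1)\big(\theta(\langle\beta_+,g\rangle)-\theta(\langle\beta_-,g\rangle)\big)\big]=\Lambda(r)\le\lambda .$$

A binomial median is at most the ceiling of the mean. So, with probability at least $1/2$, at most $\lambda n$ pairs differ.

On this event the adversary adds the samples with the alternative labels and shuffles the data. The input is then the same under both parameters. Since $\|\beta_+-\beta_-\|=2r$, the two probabilities of an error at least $r$ sum to at least $1/2$. ∎

## H Proof of Theorem 3

Theorem 1 covers $\lambda=0$, and the output $0$ covers $\lambda\ge\lambda^*$. Assume therefore that $r=r(\lambda)\in(0,1)$, so that $\Lambda(r)=\lambda<1$. In this section, constants and $O(\cdot)$ may depend on $\sigma_x,\sigma_e,\lambda$. Taking $K$ large makes $\xi$ as small as needed.

### H.1 Reduction to bounded dimension

**Lemma S.3.** *For each $\zeta\in(0,1)$ there is $K$ such that, if $n\ge p^K/\delta$, we can find in polynomial time a subspace $\mathcal V$ of dimension at most $K$ that satisfies $\|\Pi_{\mathcal V^\perp}\beta^*\|\le\zeta$ with probability at least $1-\delta/4$.*

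*Proof.* Write $\|\cdot\|_2$ for the Gaussian $L^2$ norm, and put $\gamma=(1-\lambda)/5$. There is a polynomial $\chi\ge0$, of some degree $k$, such that

$$\mathbb E\chi(g)=1,\qquad\mathbb E\chi(g)(1+\theta_s(g))\ge1+\lambda+4\gamma\quad\text{for all }s\in[\zeta,1].$$

Indeed, $\theta_s(t)\ge\theta_\zeta(t)\to1$ as $t\to\infty$. So it suffices to square a unit-norm polynomial that approximates, in $L^2$, the normalized indicator of a distant right tail.

Let $\mathcal P_k$ be the polynomials of degree at most $k$ on $\mathbb R^p$. Apply Chebyshev's inequality to the entries of the empirical Gram matrix of its Hermite basis. For large $K$, with probability at least $1-\delta/4$, this matrix is within any prescribed constant of its mean in operator norm. Thus we may assume that:

- $P_nf^2\le3\|f\|_2^2$ for all $f\in\mathcal P_k$;
- $P_n\chi(\langle w,z\rangle)\ge1+\lambda+3\gamma$ for all unit $w$ with $\langle w,\beta^*\rangle\ge\zeta$.

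Put $C_1=18\|\chi\|_2^2/\gamma^2$ and start from $M'=M$. While some $f\in\mathcal P_k$ with $\|f\|_2=1$ has $M'f^2>C_1$, multiply the weights of $M'$ by $1-f^2/\max_{\operatorname{supp}M'}f^2$. Each round is an eigenvalue computation and deletes a point.

At most a fraction $3/C_1$ of the mass removed in each round is authentic. The total authentic loss is therefore at most $6/C_1$. By Cauchy–Schwarz, the final measure satisfies $M'\chi(\langle w,z\rangle)\ge1+\lambda+2\gamma$ for all $w$ as above.

Let $F\in\mathcal P_k$ satisfy $\mathbb E\,F(g)f(g)=M'f$ for all $f\in\mathcal P_k$. The stopping rule and Cauchy–Schwarz give $\|F\|_2^2\le2C_1$. For $w$ as above, the Gaussian Poincaré inequality along $w$ gives

$$2\gamma\le\mathbb E\,F(g)\big(\chi(\langle w,g\rangle)-1\big)\le\|\chi\|_2\,\|\partial_wF\|_2 .$$

The matrix $\mathbb E\nabla F\nabla F^\top$ has trace at most $k\|F\|_2^2\le2kC_1$. Let $\mathcal V$ be spanned by its eigenvectors with eigenvalue at least $\gamma^2/\|\chi\|_2^2$. Its dimension is bounded, and no unit $w\perp\mathcal V$ has $\langle w,\beta^*\rangle\ge\zeta$. ∎

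### H.2 Rigidity of the two-point configuration

**Lemma S.4.** *For each $d>0$ there is an integer $m$ with the following property in every dimension. Let $v_1,\dots,v_{m+1}$ be unit vectors and $W=\max_i\langle v_i,g\rangle$. If*

$$\Big\|\frac1m\sum_{i\le m}v_i\Big\|\le\frac2{\sqrt m},\qquad\mathbb E\big[(1+\theta_r(W))\mathbf 1\{W>0\}\big]\le1+\lambda+\frac1m,$$

*then $\min_\pm\|v_{m+1}\pm v_1\|\le d$.*

*Proof.* Consider any sequence of such configurations with $m\to\infty$. We show that the minimum tends to zero.

As in [23], $W$ has density $G$ relative to the standard Gaussian, where

$$G(t)=\sum_i\mathbb P\{W\le t\mid\langle v_i,g\rangle=t\}$$

and the sum runs over the distinct vectors. The $i$th event says that $\langle v_j,\Pi_{v_i^\perp}g\rangle\le(1-\langle v_i,v_j\rangle)t$ for all $j$. Hence $G$ is nondecreasing, and so $G(0)\le2$. The first hypothesis bounds $W$ below by a variable tending to zero in probability. Together these facts give $\mathbb P\{W\le0\}\to0$.

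Let $Y,Y'$ be independent copies of $|g_1|$. Then $\mathbb EG(Y)\to2$ and $\mathbb E\theta_r(Y)=\lambda$. The second hypothesis gives $\mathbb E\theta_r(Y)G(Y)\le2\lambda+o(1)$. Consequently,

$$\mathbb E\big[(\theta_r(Y')-\theta_r(Y))(G(Y')-G(Y))\big]\to0,$$

as the integrand is nonnegative. On $\{Y\le1,\ Y'\ge2\}$, the first factor is bounded below and $G(Y)\le G(1)\le G(2)\le G(Y')$. It follows that $\mathbb E|G(Y)-G(1)|\to0$. Hence $W\to|g_1|$ in law. Since $\operatorname{Var}W\le1$, also $\mathbb EW\to c$.

Let $\Sigma$ be the covariance matrix of the uniform law on $v_1,\dots,v_m$, so that $\operatorname{tr}\Sigma\to1$. The range of a real variable is at least twice its standard deviation. Thus $W(g)+W(-g)\ge2\sqrt{g^\top\Sigma g}$, and

$$\mathbb E\sqrt{g^\top\Sigma g}\le c+o(1).$$

If the eigenvalues of $\Sigma$ are split into two groups with sums $\alpha_1,\alpha_2$, concavity gives

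$$\mathbb E\sqrt{g^\top\Sigma g}\ge\mathbb E\sqrt{\alpha_1g_1^2+\alpha_2g_2^2}.$$

The right side exceeds $c$ when $\alpha_1+\alpha_2=1$ and both are positive. So no subsequence admits a split with both sums bounded away from zero. This forces $\|\Sigma\|\to1$.

Let $u$ be a top unit eigenvector of $\Sigma$. The numbers $\langle v_i,u\rangle\in[-1,1]$ have variance tending to $1$. Hence some $v_i$ is within $o(1)$ of $u$, and another is within $o(1)$ of $-u$. Uniformly in $j\le m+1$,

$$\mathbb E\max\{|\langle u,g\rangle|,\langle v_j,g\rangle\}\le\mathbb EW+o(1)=c+o(1).$$

The left side is a continuous function of $\langle u,v_j\rangle$ that exceeds $c$ except at $\pm1$. Thus every $v_j$ is within $o(1)$ of $u$ or $-u$. ∎

### H.3 The direction finder

Put $\rho=r(\lambda+3\xi)$. We may assume $\rho\le(1+r)/2$ and (S.6). Let $\Pi_E\beta^*=sv$ with $\|v\|=1$ and $s\ge\rho$, and project the data onto $E$.

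We find $w\in E$ with $\|w\|\le1$ and $\langle w,v\rangle=\Omega(\xi)$. This gives a $(\rho,\mu)$-finder with $\mu=\Theta(\xi)$ and $\mu\le\xi$. Lemma 2 then proves (2), because $\rho\le r+3\xi/(c\eta)$. When $s<\rho$, any answer is allowed, so the finder returns $0$ if a step fails or exceeds its time bound.

The constants are chosen in this order: a small $d_0$ for Step 2; the integer $m$ of Lemma S.4 for $d=d_0/2$; a small $\zeta$; and finally $K$.

**Step 1: find a direction or an approximate axis.** Let $\mathcal N$ be a $\zeta$-net of the unit sphere of $\Pi_E\mathcal V$, with $\mathcal V$ from Lemma S.3. It has bounded size and contains a vector $v_0$ with $\|v_0-v\|=O(\zeta)$.

Let $\mathcal A$ be the finite algebra generated by the halfspaces $\{\langle a,z\rangle>0\}$ and $\{\langle a-a',z\rangle>0\}$, for $a,a'\in\mathcal N$. Call $a\in\mathcal N$ *plausible* if

$$M(H)\ge\mathbb E\big[(1+\theta_r(\langle a,g\rangle))\mathbf 1_H(g)\big]-\frac1{m(m+1)}$$

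for every $H\in\mathcal A$ contained in $\{\langle a,z\rangle>0\}$.

Boolean combinations of boundedly many halfspaces have VC dimension $O(p)$. For large $K$, with probability at least $1-\delta/4$, the deviation $|P_n-P|$ is at most $\zeta$ on all of them. On this event $v_0$ is plausible, provided $\zeta$ is small. Indeed, $\theta_s\ge\theta_r$ on $(0,\infty)$, the function $\theta_r$ is Lipschitz, and $\mathbb P\{\langle v_0,g\rangle>0\ge\langle v,g\rangle\}=O(\zeta)$.

Let $w$ be the shortest vector in the convex hull of the plausible vectors. If $\|w\|^2\ge1/m$, then $\langle w,v_0\rangle\ge1/m$. Hence $\langle w,v\rangle\ge1/(2m)$, and we return $w$.

Otherwise, sample $m$ times from a convex combination representing $w$. The sample mean has expected squared norm at most $2/m$. So exhaustive search finds plausible $v_1,\dots,v_m$ whose mean has norm at most $2/\sqrt m$.

For the analysis, put $v_{m+1}=v_0$. Partition $\{\max_i\langle v_i,z\rangle>0\}$ by the first maximizing index, and add the plausibility inequalities for these cells. Since $M$ has mass at most $1+\lambda$, Lemma S.4 applies. Thus $u=v_1$ satisfies $\min_\pm\|v\pm u\|\le d_0$.

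**Step 2: orient or refine the axis.** Suppose $u\in E$ is a unit vector with $\|v-\varsigma u\|\le d\le d_0$ for an unknown sign $\varsigma$. We either return a direction or halve $d$.

Let $\ell$ be a Lipschitz constant of $\Lambda$ on $[0,(1+r)/2]$. Put $H_+=\{\langle u,z\rangle>0\}$, $H_-=H_+^c$ and $D=M(H_+)-M(H_-)$. By Lemma 1(a), (S.6) and $|\langle u,v\rangle|\ge1-d^2/2$,

$$\varsigma D\ge\Lambda(s|\langle u,v\rangle|)-\xi-\lambda+2Q(H_\varsigma)\ge2\xi-\ell d^2+2Q(H_\varsigma).\tag{S.9}$$

If $|D|\ge\ell d^2$, then $\varsigma=\operatorname{sign}D$, and we return $\varsigma u$. Otherwise (S.9) gives

$$\xi<\ell d^2,\qquad Q(H_\varsigma)\le\ell d^2,\qquad s=r+O(d^2).$$

The correct halfspace is therefore almost free of outliers. In addition, $\theta_s$ has a bounded Lipschitz constant.

Let the subscript $\perp$ denote projection onto $E\cap u^\perp$. For each sign, solve the semidefinite program

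$$\text{minimize }\|M_\pm(z_\perp z_\perp^\top)\|\quad\text{over }0\le M_\pm\le M|_{H_\pm}\text{ of mass at least }M(H_\pm)-\ell d^2 .$$

For some scalar $\alpha\ge0$, we have

$$P(\mathbf 1_{H_\varsigma}z_\perp)=\tfrac12\eta s\,v_\perp,\qquad\big\|P(\mathbf 1_{H_\varsigma}z_\perp z_\perp^\top)-\alpha I\big\|=O(d).$$

The first identity follows from symmetry under $z\mapsto-z$. The second follows by replacing $v$ with $\varsigma u$ in the density. By (S.6), both hold for $P_n$ up to $\xi$. Since $P_n|_{H_\varsigma}$ is feasible, $M_\varsigma(z_\perp z_\perp^\top)\preceq(\alpha+O(d))I$.

Write $M_\varsigma=P_n|_{H_\varsigma}-P'+Q'$, where $0\le P'\le P_n$ and $0\le Q'\le Q$ each have mass at most $\ell d^2$. For a unit vector $a$, (S.6) gives

$$P'\langle a,z\rangle^2\le\ell d+P_n\big[\langle a,z\rangle^2\mathbf 1\{\langle a,z\rangle^2>1/d\}\big]\le\ell d+6d+\xi=O(d).$$

Subtracting the second-moment bounds now shows that $\|Q'(z_\perp z_\perp^\top)\|=O(d)$. By Cauchy–Schwarz, $\|P'z_\perp\|$ and $\|Q'z_\perp\|$ are $O(d^{3/2})$.

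Let $u_\pm$ be the normalization of $\pm u+\frac2{\eta r}M_\pm z_\perp$. We have shown that $\|u_\varsigma-v\|=O(d^{3/2})$, which is at most $d/20$ when $d_0$ is small. Put $w=(u_++u_-)/2$, so that $\langle w,u_\pm\rangle=\|w\|^2$.

- If $\|w\|\ge d/8$, return $w$. Then $\langle w,v\rangle\ge\|w\|(\|w\|-d/20)\ge d^2/110\ge\xi/(110\ell)$.
- Otherwise, $v$ is within $d/20+d/4\le d/2$ of $u_+$ or $-u_+$. Repeat Step 2 with $(u_+,d/2)$.

Refinement occurs only while $\ell d^2>\xi$, so there are $O(\log(1/\xi))$ rounds. The three probabilistic events used do not depend on $E$ or on the outliers. Their total failure probability is at most $\delta$. ∎

## I Proof of Corollary 1

By Lemma 1(a), $\mathcal R(\beta)=\frac12(1-\Lambda(\cos\alpha))$, where $\alpha$ is the angle between $\beta$ and $\beta^*$. If $\|\hat\beta-\beta^*\|\le\bar r<1$, then $\cos\alpha\ge\sqrt{1-\bar r^2}$. This proves the population bound, and (S.6) gives the empirical one.

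For the lower bound, use the coupling in Section G. Every unit vector $u$ satisfies $\min_\pm\langle u,\beta_\pm\rangle\le\sqrt{1-r(\lambda)^2}$. ∎
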